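# HOW MUCH TO WEIGHT UNLABELED PAIRS: SHARP COUNTS OF OPTIMA AND SCALARS FOR LINEAR STUDENTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear student that mixes teacher outputs into its own labels has a quadratic gain curve under squared loss. When the teacher labels separate pairs instead, the weight also changes the design. We determine how much of the quadratic picture survives, in terms of the spread κ of the generalized eigenvalues of the two designs. For a well-specified least-squares student and a test metric that is diagonal in the generalized eigenbasis, the curve has at most one local optimum when κ ≤ 4, and this threshold is sharp. The largest possible number of local optima is $(j_{1,1}/2+o(1))\kappa^{1/4}$, where $j_{1,1}\approx3.83$ is the first positive zero of the Bessel function $J_1$. Allowing any fixed amount of off-diagonal mass raises the order to $\kappa^{1/2}$. For the class that includes ridge students, with a diagonal metric and $L=\log\kappa\ge1$, a deterministic criterion needs order $L\log(1+1/(L\varepsilon))$ linear alignment scalars to keep its regret below ε times the supervised excess risk, and this many suffice.

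## 1 INTRODUCTION

In cross-modal distillation, the teacher commonly supplies targets for paired observations that have no labels (Gupta et al., 2016). The student is fitted to its labeled samples and to these pairs, and a weight $w$ sets how much the pairs count.

Anonymous (2026) analyzes this weight for linear students under squared loss. If the teacher's targets go on the labeled samples, the gain is a quadratic which, under common noise moments, six scalars determine. If they go on separate pairs, Proposition 5 of that paper gives a rational function with a double pole for each generalized eigenvalue of the designs. The optimum has a closed form when these eigenvalues coincide. The paper's rule therefore replaces the spectrum by one summary value, and the authors note that this is an approximation.

This leaves open how far the conclusions for equal eigenvalues extend. We ask when the optimum remains unique, how many optima can appear, and how many scalars it takes to find a good weight. Our answers are uniform in the dimension.

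We make three contributions.

1. For well-specified least-squares students with a diagonal metric, we prove that κ = 4 is the exact threshold for a single local optimum. We also find the maximal number of optima, including its leading constant (Theorem 1). Both results carry over to the mean squared error of ordinary ridge regression (Corollary 1).
2. For the same students, we prove that an arbitrarily small fixed departure from a diagonal metric changes the exponent from 1/4 to 1/2 (Theorem 2).
3. Allowing ridge students and keeping the metric diagonal, we determine up to absolute constants how many linear scalars a deterministic criterion needs for a given regret (Theorem 3).

## 2 RELATED WORK

**Weights on teacher data.** Mixing along a line gives a quadratic risk (Anonymous, 2026; Dang et al., 2026). Chen et al. (2015) and Jain et al. (2024) study the benefit of combining a target sample with a second, biased sample. Our subject is the worst-case shape of the risk as a function of the weight.

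**Local optima of tuning curves.** Hoerl & Kennard (1970) show that the mean squared error of ridge regression initially decreases with the penalty. Stephenson et al. (2021) show that its leave-one-out loss can have several local optima, and prove quasiconvexity under conditions that include a nearly flat spectrum. Timmermans & Alvarez (2026) find non-global optima of the expected error numerically. We know of no earlier sharp count in terms of the condition number.

**The cost of a sweep.** Giesen et al. (2012) and Ndiaye et al. (2019) bound the size of grids that approximate a regularization path. Upper bounds of order $\log\kappa\,\log(1/\varepsilon)$ are familiar from low-rank approximation of Cauchy matrices (Beckermann & Townsend, 2017). Theorem 3 gives a lower bound for adaptive criteria that need only return one weight, and identifies where the dependence on κ stops.

**Borrowed techniques.** Counting modes through zeros of analytic functions follows work on Gaussian mixtures (Dytso et al., 2020; Polyanskiy & Wu, 2020). Building a band-limited test function from the lowest Dirichlet mode of a ball comes from packing bounds (Yudin, 1991; Cohn & Elkies, 2003). Our examples use the classical equilibrium relation for zeros of Jacobi polynomials (Szegő, 1975). The upper bound of Theorem 3 uses adaptive piecewise polynomials in the manner of Birman & Solomyak (1967).

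## 3 THE GAIN CURVE ON UNLABELED PAIRS

**Training data and student.** Fix a labeled design $X_\ell$ and a pair design $X_u$, each with $d$ columns. The labels $y$ and teacher outputs $t$ have finite second moments. For a penalty $\rho\ge0$, put $H=X_\ell^\top X_\ell+\rho I$ and $S_u=X_u^\top X_u$. We assume throughout that $H$, $S_u$ and the test moment Σ are positive definite. The student is
$$\hat\theta(w)=(H+wS_u)^{-1}(X_\ell^\top y+wX_u^\top t),\qquad w\in[0,\infty],$$
where $w=\infty$ denotes the limit. With $\theta^*$ the best linear predictor, the excess risk and gain are
$$\mathcal E(w)=\mathbb E\|\hat\theta(w)-\theta^*\|_\Sigma^2,\qquad G(w)=R_0-\mathcal E(w),\qquad R_0=\mathcal E(0).$$

**Spread and metric.** Choose $V$ with $V^\top HV=I$ and $V^\top S_uV=\Gamma=\operatorname{diag}(\gamma_j)$. The *spread* is $\max_j\gamma_j/\min_j\gamma_j$. Put $N=V^\top\Sigma V$. We call the metric *χ-diagonal* if $N_0\preceq N\preceq\chi N_0$ for some diagonal $N_0$, and *diagonal* if χ = 1. For example, it is χ-diagonal whenever $cS_u\preceq\Sigma\preceq\chi cS_u$ for some $c>0$.

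Let $u=V^{-1}(\hat\theta(0)-\theta^*)$ and $v=V^{-1}(\hat\theta(\infty)-\theta^*)$. As in Anonymous (2026, Proposition 5), the coordinates of $V^{-1}(\hat\theta(w)-\theta^*)$ are
$$(1-s_j)u_j+s_jv_j,\qquad s_j=s_j(w)=\frac{w\gamma_j}{1+w\gamma_j}.$$
For a diagonal metric this gives
$$G(w)=\sum_j\big(2A_js_j-D_js_j^2\big),\qquad R_0=\sum_jR_j,\tag{1}$$
where $A_j=N_{jj}\mathbb E[u_j(u_j-v_j)]$, $D_j=N_{jj}\mathbb E(u_j-v_j)^2$ and $R_j=N_{jj}\mathbb Eu_j^2$. These satisfy $A_j^2\le R_jD_j$.

**Least-squares problems.** By a *least-squares problem* we mean that ρ = 0 and that $y-X_\ell\theta^*$ is centered, has covariance $\sigma_y^2I$ with $\sigma_y>0$, and is independent of $t$. The teacher is otherwise arbitrary. Then $\mathbb Euu^\top=\sigma_y^2I$ and $\mathbb Euv^\top=0$, so for any metric
$$\mathcal E(w)=\sum_j\alpha_j(1-s_j)^2+\sum_{i,j}B_{ij}s_is_j,\qquad \alpha_j=\sigma_y^2N_{jj},\quad B_{ij}=N_{ij}\mathbb Ev_iv_j.\tag{2}$$

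**Proposition 1 (Attainable curves).** *Fix positive $\gamma_1,\dots,\gamma_d$.*

*(i) Any $\alpha_j>0$ and $B\succ0$ arise in Eq. 2 from a least-squares problem, whose metric is χ-diagonal whenever $B$ is.*

*(ii) Any $R_j>0$, $A_j$ and $D_j$ with $A_j^2\le R_jD_j$ arise in Eq. 1 from a well-specified ridge problem with a diagonal metric.*

All proofs are in Appendix A.

## 4 THE NUMBER OF LOCAL OPTIMA

A *local optimum* is a local minimum of $\mathcal E$ in $(0,\infty)$. Let $M(\kappa,\chi)$ be the largest number of local optima among least-squares problems of any dimension, with spread at most κ and a χ-diagonal metric.

**A diagonal metric.** Our extremal example places the eigenvalues at a Möbius image of the zeros of a Jacobi polynomial. Its risk is a constant plus a square with $d$ zeros, while its spread is only about $(2d/j_{1,1})^4$. No other problem does better to leading order, however large its dimension.

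**Theorem 1 (Optima under a diagonal metric).** *We have $M(\kappa,1)=1$ for $1\le\kappa\le4$, and $M(\kappa,1)\ge2$ for $\kappa>4$. Moreover,*
$$\lim_{\kappa\to\infty}\frac{M(\kappa,1)}{\kappa^{1/4}}=\frac{j_{1,1}}2\approx1.916.$$

A ridge penalty acts as a set of pairs with $X_u=I$ and $t=0$, which gives a statement about the classical estimator.

**Corollary 1 (Ordinary ridge regression).** *Consider linear models with uncorrelated noise of equal positive variance, in which $X^\top X$ has condition number at most κ. The largest possible number of local minima of $\lambda\mapsto\mathbb E\|\hat\theta^{\rm ridge}_\lambda-\theta^*\|_2^2$ on $(0,\infty)$ is exactly $M(\kappa,1)$.*

**Off-diagonal mass.** Real features do not give an exactly diagonal metric. Weakly coupling one coordinate to the others is already enough to change the exponent.

**Theorem 2 (Optima under a nearly diagonal metric).** *There is an absolute constant $C$ such that $M(\kappa,\chi)\le C\sqrt\kappa\,\log(2\chi)$ for all $\kappa,\chi\ge1$, and*
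$$M\big(\kappa,\,1+C\kappa^{-1/4}\big)\ge\frac{\sqrt\kappa-3}{2}\qquad\text{for }\kappa\ge C.$$
*Hence $M(\kappa,\chi)=\Theta(\sqrt\kappa)$ as $\kappa\to\infty$ for every fixed $\chi>1$.*

**A biased student.** Both upper bounds use the unbiasedness of the supervised fit. Without it, no bound in terms of the spread is possible.

**Proposition 2 (Prescribed optima for a ridge student).** *Given $d$ distinct positive eigenvalues and $d$ distinct positive weights, some well-specified ridge problem with these eigenvalues and a diagonal metric has exactly these weights as its global optima.*

## 5 THE NUMBER OF SCALARS A CRITERION NEEDS

Section 4 counts optima regardless of their depth. We now ask only for a nearly optimal weight. The metric is diagonal, and the student may be biased.

**Criteria.** A *$k$-scalar criterion* is a deterministic procedure that is given every $\gamma_j$, $R_j$ and $D_j$, so it lacks only the alignments $A_j$. It may request $k$ exact linear combinations $\sum_jc_jA_j$, choosing each after seeing the earlier answers, and then returns a weight $\hat w$.

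One evaluation of $G$, or of any derivative of $G$, costs one scalar. So does each of the pair coefficients $A_{\rm p}$ and $D_{\rm p}$ of Anonymous (2026). The model thus covers a noiseless adaptive sweep followed by any method of interpolation.

Let $k(\varepsilon,\kappa)$ be the least $k$ for which some criterion guarantees $\max_wG(w)-G(\hat w)\le\varepsilon R_0$ on every problem with a diagonal metric and spread at most κ. When κ = 1, the single scalar $\sum_jA_j$ gives zero regret.

**Theorem 3 (Scalars needed for a given regret).** *For $L=\log\kappa\ge1$ and $0<\varepsilon\le1$, up to absolute constant factors,*
$$1+k(\varepsilon,\kappa)\;\asymp\;L\log\Big(1+\frac1{L\varepsilon}\Big).$$

At any fixed $\kappa\ge e$, therefore, no number of linear scalars independent of the dimension determines the optimal weight. On the other hand, order $1/\varepsilon$ scalars suffice whatever the spread.

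## 6 CONCLUSION

Moving the teacher's targets to separate pairs changes the structure of the weight problem. For well-specified least squares with a diagonal metric, uniqueness holds up to spread 4, and the maximal number of optima grows as $(j_{1,1}/2)\kappa^{1/4}$. A nearly diagonal metric permits order $\kappa^{1/2}$. For ridge students with a diagonal metric, Theorem 3 replaces the fixed list of scalars by a tight trade-off between their number and the regret.

**Limitations and future work.** The results concern fixed designs, squared loss and a full-rank pair design. The many optima in our examples can be very shallow, and we make no claim that they are common in data. We have not matched the dependence on χ in Theorem 2. Theorem 3 covers deterministic criteria with linear queries, and its lower bound uses ridge students.

## A PROOFS

We write $C$ for absolute constants. Three elementary facts are used repeatedly.

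- In a least-squares problem, $\mathcal E$ is rational and $\mathcal E'(0)<0$. Its local minima are therefore strict and survive small changes of the coefficients. Any $M$ of them force at least $2M-1$ positive critical points.
- Suppose a real rational function is bounded at infinity and has only poles of order at most two, at distinct points $-1/\gamma_j$. By partial fractions it has the form
$$\text{constant}+\sum_j(D_js_j^2-2A_js_j).\tag{3}$$
- If $y_j$ is a simple zero of a polynomial $T$ and $p(y_j)\ne0$, the principal part of $(p/T)^2$ at $y_j$ is
$$\frac{p(y_j)^2}{T'(y_j)^2}\Big[\frac1{(y-y_j)^2}+\frac{\ell_j}{y-y_j}\Big],\qquad \ell_j=\frac{2p'(y_j)}{p(y_j)}-\frac{T''(y_j)}{T'(y_j)}.\tag{4}$$

### A.1 Propositions 1 and 2 and Corollary 1

**Proposition 1.** In both parts take $X_u=\Gamma^{1/2}$ and $t=X_u(\theta^*+v)$. We will have $H=V=I$.

For (i), take $X_\ell=I$, $\rho=0$, $\sigma_y=1$, $v_j=\sqrt{B_{jj}/\alpha_j}$ and $\Sigma_{ij}=B_{ij}/(v_iv_j)$. Rescaling by a positive diagonal matrix preserves χ-diagonality.

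For (ii), take $X_\ell=I/\sqrt2$, $\rho=1/2$, $\Sigma=I$, $\theta_j^*=-2\sqrt{R_j}$ and noiseless labels. Then $u_j=\sqrt{R_j}$. Let $u_j-v_j$ have mean $A_j/\sqrt{R_j}$ and variance $D_j-A_j^2/R_j$. ∎

**Proposition 2.** Write $\prod_i(w-w_i)^2/\prod_j(1+w\gamma_j)^2$ in the form of Eq. 3. It tends to $+\infty$ at each pole, so every $D_j>0$. Apply Proposition 1(ii) with large $R_j$. The resulting risk differs from this function by a constant. ∎

**Corollary 1.** Take $X_u=\Sigma=I$ and $t=0$. In the eigenbasis of $X^\top X$, whose eigenvalues are $1/\gamma_j$, the error is $\sum_j[\sigma_y^2\gamma_j(1-s_j)^2+(\theta_j^*)^2s_j^2]$. This is Eq. 2 with a diagonal metric.

Conversely, take a diagonal instance of Eq. 2. Repeat the eigenvalue $1/\gamma_j$ exactly $\lceil K\alpha_j/\gamma_j\rceil$ times, give $\theta^*$ squared norm $B_{jj}$ on that block, and set $\sigma_y^2=1/K$. The coefficients converge to the given ones as $K\to\infty$, so every local minimum persists for large $K$. ∎

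### A.2 Theorem 1: the threshold and the construction

For a diagonal metric,
$$\tfrac12\mathcal E'(w)=wP(w)-Q(w),\quad P(w)=\sum_j\frac{B_{jj}\gamma_j^2}{(1+w\gamma_j)^3},\quad Q(w)=\sum_j\frac{\alpha_j\gamma_j}{(1+w\gamma_j)^3}.\tag{5}$$

**The threshold.** If $P\equiv0$ there is no critical point. Otherwise the derivatives of $\log P$ and $\log Q$ with respect to $\log w$ are each $-3$ times a weighted average of the $s_j$. Hence
$$\frac{d\log(wP/Q)}{d\log w}\ge1-3\big(\max_js_j-\min_js_j\big)\ge1-3\,\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$
For κ ≤ 4 the middle expression is positive except possibly at one $w$. So $wP/Q$ increases strictly from 0 to ∞, and there is exactly one local optimum.

For κ > 4, take $\gamma_1=\sqrt\kappa$, $\gamma_2=1/\sqrt\kappa$ and $\mathcal E=s_1^2+(1-s_2)^2$. This is invariant under $w\mapsto1/w$, so $w=1$ is critical. Both inequalities above are equalities there and their value is negative, so $w=1$ is a strict local maximum. Since $\mathcal E'<0$ near 0 and $\mathcal E'>0$ for large $w$, there is a local minimum on each side. Make the two missing coefficients slightly positive and apply Proposition 1(i).

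**The construction.** In this paragraph $y$ denotes a scalar variable. Let $T$ be the Jacobi polynomial $P_d^{(1,1)}$, which satisfies
$$(1-y^2)T''-4yT'+d(d+3)T=0.$$
Its zeros $y_j$ are simple, lie in $(-1,1)$ and are symmetric about 0. If the largest is $\cos\vartheta_d$, then $d\vartheta_d\to j_{1,1}$ (Szegő, 1975, Theorem 8.1.2).

Put $\gamma_j=(1+y_j)/(1-y_j)$ and substitute $w=(y-1)/(y+1)$. Then
$$1-s_j=\frac{(1-y_j)(y+1)}{2(y-y_j)},\qquad s_j=\frac{(1+y_j)(y-1)}{2(y-y_j)}.$$
The principal parts of $(1-s_j)^2$ and $s_j^2$ are positive multiples of $(y-y_j)^{-2}+\ell(y-y_j)^{-1}$, with $\ell=2/(1+y_j)$ and $\ell=-2/(1-y_j)$ respectively.

Let $p(y)=\prod_{i=1}^d(y-2d-i)$, so that $|p'/p|<1/2$ on $(-1,1)$. By Eq. 4 and the differential equation, $(p/T)^2$ has
$$\ell_j=\frac{2p'(y_j)}{p(y_j)}+\frac2{1+y_j}-\frac2{1-y_j}\in\Big(-\frac2{1-y_j},\ \frac2{1+y_j}\Big).$$
Thus there are $\alpha_j,B_{jj}>0$ for which $\alpha_j(1-s_j)^2+B_{jj}s_j^2$ has the same principal part at $y_j$ as $(p/T)^2$.

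With these coefficients, $\mathcal E-(p/T)^2$ has no poles and is bounded at $y=\infty$, so it is constant. The $d$ zeros of $p$ give $d$ global optima in $0<w<1$. The spread is $\cot^4(\vartheta_d/2)\sim(2d/j_{1,1})^4$. Therefore $\liminf M(\kappa,1)/\kappa^{1/4}\ge j_{1,1}/2$.

### A.3 Theorem 1: the upper bound

Many critical points force a limit of the derivatives to decay quickly. A test function then shows that decay beyond a certain rate is incompatible with nonnegative coefficients.

Let $\Omega=\{\zeta\in\mathbb C:\operatorname{Re}\zeta\ge1/2\}$, and write $z=\zeta^2-1$.

**Lemma 1 (Zeros force decay).** *(a) For $\zeta\in\Omega$ and $\gamma\in[0,1]$, we have $|1+\gamma z|\ge1/(8|\zeta|)$.*

*(b) Let $F$ be rational with $|F(z)|\le K|\zeta|^5$ on Ω, and let $z_1,\dots,z_m$ be distinct positive zeros of $F$. With $\zeta_i=\sqrt{1+z_i}$, we have on Ω*
$$|F(z)|\le K|\zeta|^5\exp\Big(-\big(\operatorname{Re}\zeta-\tfrac12\big)\sum_i\phi(\zeta,\zeta_i)\Big),\qquad\phi(\zeta,x)=\frac{2x-1}{|\zeta+x-1|^2}.$$

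*Proof.* For (a), write $1+\gamma z=\zeta\,(\gamma\zeta+(1-\gamma)/\zeta)$. The second factor has real part at least $\frac12(\gamma+(1-\gamma)|\zeta|^{-2})\ge1/(8|\zeta|^2)$.

For (b), the factors $b_i=(\zeta-\zeta_i)/(\zeta+\zeta_i-1)$ have modulus one on $\partial\Omega$ and tend to one at infinity. So $F(z)/(\zeta^5\prod_ib_i)$ is bounded and analytic on Ω, and the maximum principle bounds it by $K$. Finally, use $|b_i|^2=1-(2\operatorname{Re}\zeta-1)\phi(\zeta,\zeta_i)$ and $1-x\le e^{-x}$. ∎

**Lemma 2 (A test function).** *For every $c>j_{1,1}$ there is an entire function Ξ such that $\Xi''(z)>0$ and $(z\Xi(z))''<0$ for real $z\le-1$, and such that for every $q>0$,*
$$|\Xi(z)|\le C_{c,q}(1+|z|)^{-q}\exp\big(2c\,|\operatorname{Re}\sqrt z|\big).$$

*Proof.* Let $\mathcal W_b$ consist of the even entire functions $g$ that are $O((1+|x|)^{-q}e^{b|\operatorname{Im}x|})$ for every $q$. This class is closed under division by $x^2$ when $g(0)=0$.

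It is also closed under $g\mapsto\int_x^{x+\infty}2\xi g(\xi)\,d\xi$, integrated along a horizontal ray. Indeed, this integral equals $\int_0^\infty2\xi g-\int_0^x2\xi g$, which is entire and even. The bound follows by integrating along the ray when $\operatorname{Re}x\ge0$, and by evenness otherwise.

Fix $c'\in(j_{1,1},c)$. The ball of radius $c'$ in $\mathbb R^4$ has lowest Dirichlet eigenvalue $(j_{1,1}/c')^2<1$, with a positive radial eigenfunction. So it supports a smooth radial $f\ge0$ with $\int|\nabla f|^2<\int f^2$. Let $g$ be the radial profile of the Fourier transform of $f$. Then $g$ is real on $\mathbb R$, $g(0)>0$, and $g\in\mathcal W_{c'}$ by the Paley–Wiener theorem. Plancherel's identity gives $\int_0^\infty x^5g^2<\int_0^\infty x^3g^2$.

The zeros of $g$ are countable, so we can choose $\lambda\in(1,c/c')$ such that $g(x)$ and $g(\lambda x)$ have no common zero. Then $g_*(x)=g(x)^2+g(\lambda x)^2$ lies in $\mathcal W_{2c}$, is positive on $\mathbb R$, and satisfies
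$$r_0:=\int_0^\infty x^5g_*\Big/\int_0^\infty x^3g_*<1.$$

Put $h(r)=(r-r_0)g_*(\sqrt r)$ and $U(r)=\int_r^\infty(\xi-r)h(\xi)\,d\xi$. The choice of $r_0$ gives $U(0)=0$. By the closure properties, $U(x^2)/x^2\in\mathcal W_{2c}$. For $r\ge1$ we have $U>0$, $U'<0$ and $U''=h>0$, so
$$(U/r)''=U''/r-2U'/r^2+2U/r^3>0.$$
The function $\Xi(z)=-U(-z)/z$ has all the stated properties. ∎

**Reduction to a limit.** Fix $c>j_{1,1}$. Suppose that along a sequence $\kappa\to\infty$ there are diagonal problems with $m\ge cZ$ positive critical points $w_i$, where $Z=\kappa^{1/4}$. We derive a contradiction. Since $M$ optima force $2M-1$ critical points, this proves the upper bound.

Rescale $w$ so that $\gamma_j\in[1/\kappa,1]$, and put $x_i=\sqrt{w_i}/Z$. The substitution $w\mapsto\kappa/w$, $\gamma_j\mapsto1/(\kappa\gamma_j)$ exchanges $s_j$ with $1-s_j$, and $x_i$ with $1/x_i$. It preserves the form of Eq. 5 with nonnegative coefficients. Since $\min(2,x)+\min(2,1/x)\ge2$, we may therefore assume
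$$\sum_i\min(2,1/x_i)\ge m.$$

After multiplication by a positive constant, Eq. 5 reads
$$F(z)=\int_{[0,1]}\frac{z\,d\mu(\gamma)-d\nu(\gamma)}{(1+\gamma z)^3},\tag{6}$$
where μ and ν are nonnegative measures of combined mass one. By Lemma 1(a), $|F(z)|\le C|\zeta|^5$ on Ω.

For fixed ζ, the function $\phi(\zeta,x)$ is positive and continuous in $x\ge1$, and $x\phi(\zeta,x)\to2$. Hence $\phi(\zeta,x)\ge(2-o(1))/\max(x,Z/2)$ uniformly in $x\ge1$. Also $\max(\zeta_i,Z/2)\le(Z+2)\max(x_i,1/2)$. It follows that $\sum_i\phi(\zeta,\zeta_i)\ge2c-o(1)$.

Pass to a subsequence along which μ and ν converge weakly. The limit $F$ again has the form of Eq. 6 with combined mass one, and Lemma 1(b) gives
$$|F(z)|\le C|\zeta|^5e^{-2c(\operatorname{Re}\zeta-1/2)}\qquad(\zeta\in\Omega).\tag{7}$$

**Two evaluations of one integral.** Let $\mathcal P$ be the parabola traced by $z$ as ζ runs upward along $\partial\Omega$. Put $I=\int_{\mathcal P}F(z)\Xi(z)\,dz$, with Ξ from Lemma 2.

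Since $2(\operatorname{Re}\sqrt z)^2=|z|+\operatorname{Re}z$, we have $|\operatorname{Re}\sqrt z|\le|\operatorname{Re}\sqrt{1+z}|$. By Eq. 7, the analytic function $2\zeta F(z)\Xi(z)$ is therefore $O(|\zeta|^{-2})$ on Ω. Closing the contour in Ω gives $I=0$.

Alternatively, substitute Eq. 6 and exchange the integrals, which Lemma 1(a) justifies. To the left of $\mathcal P$ we have $|\operatorname{Re}\sqrt z|\le1/2$, so Ξ decays faster than any power there. For each γ, close the contour to the left. There is a triple pole at $-1/\gamma\le-1$ if γ > 0, and no pole if γ = 0. Thus
$$0=\frac I{\pi i}=\int_{(0,1]}\gamma^{-3}\Big[(z\Xi)''(-1/\gamma)\,d\mu(\gamma)-\Xi''(-1/\gamma)\,d\nu(\gamma)\Big].$$

Both measures are integrated against strictly negative functions, so both vanish on $(0,1]$. Then $F(z)=\mu(\{0\})z-\nu(\{0\})$ is a nonzero polynomial. This contradicts Eq. 7 and completes the proof of Theorem 1. ∎

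### A.4 Theorem 2

**Upper bound.** Rescale so that $\gamma_j\in[1/\kappa,1]$. Put $\tilde\Gamma=\Gamma-I/\kappa$, $r=\Gamma v$ and $z=w/(1+w/\kappa)\in(0,\kappa)$. Then $I+w\Gamma=(1+w/\kappa)(I+z\tilde\Gamma)$. Differentiating Eq. 2 shows that $\mathcal E'(w)=2(1+w/\kappa)^{-2}F(z)$, where
$$F(z)=zP(z)-(1-z/\kappa)Q(z),$$
$$P(z)=\mathbb E\big[r^\top(I+z\tilde\Gamma)^{-1}N(I+z\tilde\Gamma)^{-2}r\big],\qquad Q(z)=\sum_j\frac{\alpha_j\gamma_j}{(1+z\tilde\gamma_j)^3}.$$
Normalize so that $P(0)+Q(0)=1$.

For any complex diagonal matrix Λ, χ-diagonality gives
$$\|\Lambda x\|_N\le\sqrt\chi\,\max_j|\Lambda_{jj}|\,\|x\|_N.$$
With Lemma 1(a), this yields $|F(z)|\le C\chi|\zeta|^5$ on Ω.

Now take $z_0=1/(10\sqrt\chi)$. By the same inequality, $(I+z_0\tilde\Gamma)^{-1}r$ and $(I+z_0\tilde\Gamma)^{-2}r$ lie within $0.1\|r\|_N$ and $0.2\|r\|_N$ of $r$. Hence $P(z_0)\ge P(0)/2$, and
$$F(z_0)-2F(0)\ge z_0P(0)/2+Q(0)\ge z_0/2.$$

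So $|F|\ge z_0/6$ at one of the points $0$ and $z_0$. At that point $\zeta\in[1,1.05]$, so $\phi(\zeta,x)\ge1/(2x)$ for $x\ge1$. If $F$ has $m$ zeros in $(0,\kappa)$, Lemma 1(b) gives
$$z_0/6\le C\chi\exp\big(-m/(4\sqrt{1+\kappa})\big).$$
Thus $m\le C\sqrt\kappa\log(2\chi)$.

**Lower bound.** Let $T$ be the Chebyshev polynomial of the third kind, $T(\cos\vartheta)=\cos((d+\frac12)\vartheta)/\cos(\vartheta/2)$. Its zeros are $y_j=\cos\frac{(2j-1)\pi}{2d+1}$ for $1\le j\le d$. Differentiation gives
$$T'(y_j)^2=\frac{2(d+\frac12)^2}{(1+y_j)(1-y_j^2)},\qquad\frac{T''(y_j)}{T'(y_j)}=\frac{2y_j-1}{1-y_j^2}.$$

Put $w=y-1$ and $\gamma_j=1/(1-y_j)$, so that $s_j=1-(1-y_j)/(y-y_j)$. The largest eigenvalue is $\gamma_1$, and the spread is at most $2/(1-y_1)\le(2d+1)^2$.

For distinct $Y_1,\dots,Y_d>1$, let $p(y)=\prod_i(1-y/Y_i)$. Write $\Psi=2(d+\frac12)^2(p/T)^2$ in the form of Eq. 3. Comparing principal parts gives $A_j/D_j=1+\ell_j(1-y_j)/2$. As all $Y_i\to\infty$, Eq. 4 therefore gives
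$$D_j\to\frac{(1+y_j)^2}{1-y_j},\qquad e_j:=A_j-\tfrac34D_j\to\tfrac34(1+y_j).$$
Fix the $Y_i$ so large that each $D_j$ is at least half its limit and $0<e_j\le1+y_j$. Then $e_j^2/D_j\le4$ and $D_1\ge(2d+1)^2/\pi^2$.

Define a symmetric matrix $B$ by
$$B_{11}=\frac{D_1}4-\sum_{j\ge1}e_j\frac{\gamma_j}{\gamma_1},\qquad B_{jj}=\frac{D_j}4,\qquad B_{1j}=-e_j\Big(1-\frac{\gamma_j}{\gamma_1}\Big)\quad(j\ge2),$$
with all remaining entries zero. Put $\alpha_j=D_j-B_{jj}>0$. The identity $(\gamma_1-\gamma_j)s_1s_j=\gamma_1s_j-\gamma_js_1$ shows that Eq. 2 has coefficient $D_j$ on $s_j^2$ and $-2A_j$ on $s_j$, for every $j$. Hence $\mathcal E-\Psi$ is constant, and the $d$ weights $Y_i-1$ are global optima.

It remains to check the metric. We have $B_{11}\ge(2d+1)^2/(4\pi^2)-2d$, which is of order $d^2$ for large $d$. After $B$ is rescaled to have unit diagonal, its off-diagonal part has operator norm η, where
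$$\eta^2=\sum_{j\ge2}\frac{B_{1j}^2}{B_{11}B_{jj}}\le\frac{16d}{B_{11}}=O(1/d).$$
For large $d$, $B$ is therefore positive definite and χ-diagonal with $\chi=(1+\eta)/(1-\eta)=1+O(d^{-1/2})$. Apply Proposition 1(i) with $d=\lfloor(\sqrt\kappa-1)/2\rfloor$. ∎

### A.5 Theorem 3

Rescale so that $\tau_j=\log\gamma_j\in[0,L]$. With $s(x)=e^x/(1+e^x)$, we have $s_j(w)=s(\log w+\tau_j)$.

**Upper bound.** If $R_0=0$, return 0. Otherwise let $\bar w$ solve $\sum_jD_js_j(\bar w)^2=4R_0$, with $\bar w=\infty$ if there is no solution. By Cauchy–Schwarz in Eq. 1, $G<0$ beyond $\bar w$.

Put $\bar A_j=A_js_j(\bar w)$ and $\mu_j=\sqrt{R_jD_j}\,s_j(\bar w)$. The $\mu_j$ are known to the criterion, $|\bar A_j|\le\mu_j$, and $\sum_j\mu_j\le2R_0$. For $w\le\bar w$,
$$\sum_jA_js_j(w)=\sum_j\bar A_j\big[\lambda+(1-\lambda)s_j(w)\big],$$
where $\lambda=w/\bar w$, or λ = 0 if $\bar w=\infty$.

Order the indices by $\tau_j$, and fix integers $J\ge1$ and $p\ge0$. Isolate each index at which the cumulative sum of μ passes a positive multiple of $2R_0/J$. This leaves at most $2J+1$ consecutive blocks, each a singleton or of μ-mass at most $2R_0/J$. If $p\ge1$, make at most $\lceil L\rceil$ further cuts so that every block spans a τ-interval of length at most one.

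For each block, request $\sum_{j\in\text{block}}\bar A_j\tau_j^q$ for $0\le q\le p$. These answers determine the approximation $\hat G$ obtained by replacing $s(\log w+\tau)$, on the right side above, by its degree-$p$ Taylor polynomial at the left end of each block. Singletons contribute no error. On a block spanning an interval $I$, the Taylor error is at most $\frac1{p!}\int_I|s^{(p+1)}(\log w+\tau)|\,d\tau$.

For real $x$ and $|b|\le\pi/2$,
$$|s'(x+ib)|=\frac1{2(\cosh x+\cos b)}\le2s'(x).$$
Cauchy's formula on circles of radius π/2 then gives $\frac1{p!}\int_{\mathbb R}|s^{(p+1)}|\le2(2/\pi)^p$. Summing over blocks,
$$|G-\hat G|\le8R_0(2/\pi)^p/J\qquad\text{on }[0,\bar w].$$
A maximizer of $\hat G$ on this interval has regret at most twice that bound.

If $L\varepsilon\ge1$, take $p=0$ and $J=\lceil16/\varepsilon\rceil$. Otherwise take $J=\lceil L\rceil$ and $p=\lceil\log(16/(L\varepsilon))/\log(\pi/2)\rceil$. In both cases the regret is at most $\varepsilon R_0$, and the number of scalars is $O(L\log(1+1/(L\varepsilon)))$.

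**Lower bound: a flat curve.** On $[0,L]$, put $D(\tau)=\sin^2(\pi\tau/L)$ and $A^0=(D+D')/2$. Since $s-s^2=s'$, for every $x$,
$$\int_0^L\big[2A^0(\tau)s(x+\tau)-D(\tau)s(x+\tau)^2\big]\,d\tau=\big[D(\tau)s(x+\tau)\big]_{\tau=0}^{L}=0.$$

Fix a $k$-scalar criterion, and put $K=k+1$ and $h=L/(4K+2)$. For $c\in[-1,1]^{2K}$, let $f_c$ be the continuous piecewise linear function that vanishes outside $(L/4,3L/4)$ and interpolates the values $c_i$ at the nodes $L/4+ih$.

Since $D\ge1/2$ on the support of $f_c$ and $L\ge1$, we have $|A^0+f_c|\le6\sqrt D$. By Proposition 1(ii), there is therefore a ridge problem with
$$\tau_j=\frac{(j-\frac12)L}d,\qquad R_j=\frac{36}d,\qquad D_j=\frac{D(\tau_j)}d,\qquad A_j=\frac{(A^0+f_c)(\tau_j)}d.$$
It has $R_0=36$. Write $Sf(x)=\int f(\tau)s(x+\tau)\,d\tau$. Convergence of Riemann sums gives
$$G(w)=\frac2L\,Sf_c(\log w)+o(1)\qquad(d\to\infty),$$
uniformly in $w$ and $c$, because the integrands are uniformly Lipschitz in τ.

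**Lower bound: an unseen perturbation.** Run the criterion on the problem with $c=0$, and let $\hat w$ be its output. Impose $K$ homogeneous linear conditions on $c$: the $k$ answers are unchanged, and $Sf_c(\log\hat w)=0$. A vertex $c$ of the resulting section of the cube has at least $K$ coordinates equal to ±1.

On both problems $c$ and $-c$, the criterion sees the same answers and returns $\hat w$. With $f=f_c$, its regret on one of them is at least $\frac2L\|Sf\|_\infty-o(1)$.

Direct integration gives
$$\|f\|_2^2\ge\frac h3\sum_ic_i^2\ge\frac{hK}3,\qquad\|f'\|_2^2\le\frac{12}{h^2}\|f\|_2^2,\qquad\|f'\|_1\le4K.$$
By Plancherel's identity and Markov's inequality, at least 3/4 of the Fourier energy of $f$ lies in $|\xi|\le7/h$. The logistic density $s'$ has Fourier transform $\pi\xi/\sinh(\pi\xi)\ge e^{-\pi|\xi|}$. Therefore
$$\frac{hK}4e^{-7\pi/h}\le\iint f(x)f(\tau)s'(\tau-x)\,dx\,d\tau=\int f'(x)\,Sf(-x)\,dx\le4K\|Sf\|_\infty.$$

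Use $h\ge L/(6K)$ and let $d\to\infty$. A guarantee of regret $\varepsilon R_0$ then requires
$$\varepsilon\ge\frac{e^{-42\pi K/L}}{1728\,K}.$$
Thus $1+1/(L\varepsilon)\le1+1728(K/L)e^{42\pi K/L}\le e^{CK/L}$. Taking logarithms gives $k+1\ge C^{-1}L\log(1+1/(L\varepsilon))$. ∎
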